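\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\s}{\mathsf s}
\newcommand{\ep}{\varepsilon}

\title{Large scale continuous-time mean-variance portfolio allocation:\\ the cost of not knowing which of $K$ models is true}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a continuous-time mean-variance (MV) investor loses by not knowing which of $K$ market models is true. She has one investment period, no training data, and a compact convex portfolio constraint such as a gross leverage bound. We measure a relative variance $v$ by the index $\sqrt{2\ln(1/v)}$ and let her lower the target by an arbitrarily small fixed fraction. If the drifts and covariances are arbitrary processes independent of the return noise, with drifts possibly hidden, the worst-case loss of index is $\sqrt{2\ln K}+O(1)$. The upper bound does not depend on the number $d$ of stocks, the horizon or the constraint. Hence, when the optimal variance decays exponentially in $d$, one strategy attains the optimal decay rate in $e^{o(d)}$ such markets at once. When drifts react to past returns in a Lipschitz way, the bound acquires a factor that cannot be removed. We also give an explicit online algorithm with a loss of the same order in $K$, and we identify the constrained frontier on the exponential scale when the coefficients are exogenous and the drift can be forecast from observed signals.
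\end{abstract}

\section{Introduction}

Reinforcement learning (RL) appeals to portfolio managers because it promises good allocations without a reliable estimate of the market. This matters especially for the mean-variance (MV) criterion \cite{M}, whose continuous-time solution \cite{ZL} is very sensitive to expected returns. Wang and Zhou \cite{WZ} developed an RL method for this problem, and Wang \cite{W} extended it to many stocks. The experiments in \cite{W} use short training periods and gross leverage constraints. They find good performance even when the training stocks differ from the test stocks.

However, the theory in \cite{W} concerns an unconstrained Black--Scholes market, and it does not bound the loss caused by not knowing the coefficients. The later regret bound of \cite{HJZ} also concerns Black--Scholes markets, over a growing number of episodes. The question behind the experiments is different. With many stocks, a leverage bound, time-varying coefficients and a single investment period, how close to the efficient frontier can an investor get if she does not know the market?

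Two obvious methods run into difficulty. Dividing the capital among $K$ candidate strategies guarantees only a fraction $1/K$ of the best wealth. With bounded leverage, bounded drifts and a fixed horizon, this factor cannot in general be recovered, however many stocks there are. Identifying the model first uses up investment time, and the probability of a wrong identification must be compared with an optimal variance that can be exponentially small in the number of stocks.

This paper answers the question for a list of $K$ candidate markets. Volatilities are driven by an arbitrary exogenous environment. Drifts may be hidden, and may react to past returns with a Lipschitz constant $\kappa-1$. Let $V(z)$ be the least variance at mean $z$ available to an investor who knows the true market, and write $V(z)=z^2e^{-S^2/2}$ when $V(z)\le z^2$. Theorem \ref{main} gives one strategy, obeying the same constraint, whose terminal wealth equals $(1-4\ep)z$ except with probability at most
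\[
\exp\Big(-\tfrac12\big(S-\kappa\sqrt{2\ln K}-10\kappa\sqrt{\ln(2z/\ep)}\,\big)_+^2\Big)
\]
in each market of the list. Its variance is at most $z^2$ times this quantity. No Markov property, stationarity, completeness or independence across stocks is assumed. Theorem \ref{sharp} shows that $\sqrt{2\ln K}$ is exact up to an additive constant when $\kappa=1$, and that the linear dependence on $\kappa$ is necessary.

The strategy in Theorem \ref{main} comes from convex duality. Section 4 gives an explicit algorithm, which shows each candidate rule a slightly pessimistic copy of the market and then nearly matches the wealth that each rule believes it has. Section 5 treats exogenous coefficients with a drift that can be forecast from signals. There we identify the frontier on the exponential scale and attain it by combining myopic Markowitz portfolios.

\section{Notations \& Background}

\subsection{Markets}

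Fix a horizon $T$. Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space. The \emph{environment} is an $\mathcal F_0$-measurable random element of a Polish space, so it is independent of $W$. It determines, in a jointly measurable way:
\begin{itemize}
\item invertible volatility matrices $\sigma_t$, with $\Sigma_t=\sigma_t\sigma_t'$ integrable on $[0,T]$;
\item a finite-dimensional c\`adl\`ag signal $Y_t$;
\item a drift $\mu_t(x)$, which is a non-anticipative functional of a continuous path $x$.
\end{itemize}
The cumulative discounted returns of the $d$ stocks satisfy
\begin{equation}\label{market}
dR_t=\mu_t(R)\,dt+\sigma_t\,dW_t,\qquad R_0=0 .
\end{equation}
For functions of time put
\[
\|\pi\|^2=\int_0^T\pi_t'\Sigma_t\pi_t\,dt,\qquad \|h\|_*^2=\int_0^Th_t'\Sigma_t^{-1}h_t\,dt .
\]
We call (\ref{market}) a \emph{market with feedback constant} $\kappa\ge1$ if, for every environment, every $x$ and every $h$ with $\|h\|_*<\infty$,
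\begin{equation}\label{feedback}
\|\mu(x)\|_*<\infty,\qquad \Big\|\mu\Big(x+\int_0^\cdot h_t\,dt\Big)-\mu(x)\Big\|_*\le(\kappa-1)\|h\|_* .
\end{equation}
A market is \emph{exogenous} if $\mu$ does not depend on $x$. Then $\kappa=1$.

Exogenous markets allow latent factors, hidden regimes and stochastic covariances, with any dependence across stocks and time, provided the coefficients are independent of $W$. If $\Sigma$ is constant, adding a momentum term $\int_0^t\lambda(t,u)\,dR_u$ with a smooth scalar kernel gives $\kappa\le1+\|\lambda\|_{L^2}$ in every dimension. Volatility that reacts to returns is not covered.

The investor observes only $(R,Y)$. She therefore knows $\Sigma_t$ through the realized covariation of $R$, but need not know $\mu_t$. We write $\PP$ both for a market and for the law of its observations. Two markets are \emph{$\delta$-close} if they differ only in their drift functionals, and $\|\mu(x)-\bar\mu(x)\|_*\le\delta$ for every environment and every $x$.

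\subsection{Constrained continuous-time MV problem}

Let $\CC\subset\mathbb R^d$ be compact and convex, with $0\in\CC$. The main example is the gross leverage constraint $\CC_L=\{\pi:\sum_i|\pi^i|\le L\}$. A \emph{strategy} is a $\CC$-valued predictable functional $\pi$ of the observations, giving the fractions of wealth held in the stocks. Its discounted wealth is
\[
X^\pi_t=\exp\Big(\int_0^t\pi_u'\,dR_u-\frac12\int_0^t\pi_u'\Sigma_u\pi_u\,du\Big).
\]
An investor who knows $\PP$ solves the pre-committed problem
\[
V_\PP(z)=\inf\{\operatorname{Var}[X^\pi_T]:\ \EE[X^\pi_T]=z\},\qquad z>1,
\]
with $\inf\emptyset=\infty$. We compare small variances and probabilities through the index
\[
\s(p)=\sqrt{2\ln^+(1/p)},\qquad S_\PP(z)=\s\big(V_\PP(z)/z^2\big).
\]
For orientation, the unconstrained Black--Scholes problem with market price of risk $\rho$ has variance $(z-1)^2/(e^{\rho'\rho T}-1)$ \cite{ZL}. Its index is about $\sqrt{2\rho'\rho T}$, which has order $\sqrt d$ when each stock adds a fixed amount to $\rho'\rho$.

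Throughout, $\ep>0$ is a tolerance such that
\begin{equation}\label{levels}
w:=(1-4\ep)z>1,\qquad\text{and we put}\qquad y:=(1-\ep)^2z,\quad b:=\ln(2z/\ep).
\end{equation}
Then $b>2$ and $ye^{-2\ep}\ge w$.

Our strategies move to cash when their wealth $\hat X$ first reaches $w$. With $p=\PP(\hat X_T<w)$, this gives
\begin{equation}\label{mv}
w(1-p)\le\EE[\hat X_T]\le w,\qquad \operatorname{Var}[\hat X_T]\le\EE[(\hat X_T-w)^2]\le w^2p .
\end{equation}
It therefore suffices to bound $p$.

For $\lambda\in[0,1]$, the process $1-\lambda+\lambda X^\pi$ is again the wealth of a strategy. Stopping and then diluting with cash in this way shows the following.
\begin{equation}\label{dilute}
\text{If $z_1>z$ and $\PP(X_T^\pi<z_1)\le p\le1-z/z_1$, then $V_\PP(z)\le z_1^2p$.}
\end{equation}

\section{Cost of an Unknown Market}

\begin{theorem}\label{main}
Let $\PP_1,\dots,\PP_K$, $K\ge2$, be markets with the same observation space and feedback constant $\kappa$. There is a single strategy, stopped at $w$, such that for every $\delta\ge0$ and every market $\PP$ that is $\delta$-close to some $\PP_k$,
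\begin{equation}\label{mainbound}
\s\big(\PP(\hat X_T<w)\big)\ \ge\ S_\PP(z)-\kappa\big(\sqrt{2\ln K}+10\sqrt b\,\big)-2\delta .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{pmain}.
\end{proof}

The benchmark is the global optimum over all dynamic strategies. Apart from $\kappa$ and $\delta$, the loss involves no feature of the markets. In particular it does not involve $d$, $T$ or $\CC$.

For the large scale consequence, fix $z$ and $\kappa$ and take $\ep=1/d$. Suppose that $V_\PP(z)\le e^{-cd}$ for some $c>0$, that $\ln K=o(d)$, and that $\delta=o(\sqrt d)$. Then (\ref{mv}) and (\ref{mainbound}) give
\begin{equation}\label{rate}
\EE[\hat X_T]=z-O(1/d),\qquad \operatorname{Var}[\hat X_T]\le V_\PP(z)^{1-o(1)} .
\end{equation}
No training data are used.

Infinite classes are handled by nets. For example, suppose that the drift depends on a parameter in $[0,1]^D$ and is $O(\sqrt d)$-Lipschitz from the maximum norm to $\|\cdot\|_*$. A net with $\delta=1$ has $\ln K=O(D\ln d)$, so the loss is $O(\kappa\sqrt{D\ln d})$.

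The next result shows that (\ref{mainbound}) is sharp in three respects.

\begin{theorem}\label{sharp}
Fix any $z,w>1$ and let $\CC=\CC_L$. Below, $c>0$ depends only on $z,w,L$.
\begin{enumerate}
\item[(a)] For all large $K$ there are $K$ Black--Scholes markets, each with $S_\PP(z)\ge\sqrt{2\ln K}-c$, such that every strategy has $\s(\PP(X_T<w))\le c$ in one of them.
\item[(b)] Let $L\ge10\ln z$. For all large $d$ there are $2^d$ Black--Scholes markets with $d$ stocks, each with $S_\PP(z)\ge0.8\sqrt d$, such that every strategy has $\s(\PP(X_T<w))\le0.75\sqrt d$ in one of them.
\item[(c)] Let $L=1$ and $z<1.3$. For all large $\kappa$ there are two markets with feedback constant $\kappa$, each with $S_\PP(z)\ge\kappa/c$, such that every strategy has $\s(\PP(X_T<w))\le c$ in one of them.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{psharp}.
\end{proof}

These are also lower bounds on variance, because a mean of at least $w_1>w$ forces $\operatorname{Var}[X_T]\ge(w_1-w)^2\PP(X_T<w)$. By Theorem \ref{main} and (a), for fixed $z,\ep,L$ the worst-case loss over lists of $K$ exogenous markets is
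\[
\sqrt{2\ln K}+O(1).
\]
By (b), the condition $\ln K=o(d)$ for (\ref{rate}) cannot be weakened to $\ln K=O(d)$. By (c), no bound of this kind holds under unrestricted feedback, even for two markets.

\section{Algorithm Design}

\subsection{An aggregation theorem}

Let $\pi^1,\dots,\pi^K$, $K\ge2$, be strategies with wealths $X^k$, and put $\ell=b+\ln K$. Give each strategy a cushion and a learning rate,
\begin{equation}\label{cushion}
c^k_t=\sqrt{\ep^2+\ell v^k_t},\qquad \eta^k_t=\frac{\ell}{c^k_t},\qquad\text{where } v^k_t=\int_0^t(\pi^k_u)'\Sigma_u\pi^k_u\,du .
\end{equation}
Strategy $k$ is \emph{retired}, meaning that $\pi^k$ is replaced by $0$, when $c^k$ reaches $\ep+b$. The aggregate strategy is
\begin{equation}\label{agg}
\bar\pi_t=\sum_kp^k_t\pi^k_t,\qquad p^k_t=\exp\big(\eta^k_t(\ln X^k_t-c^k_t-\lambda_t)-\ell\big),
\end{equation}
where $\lambda_t$ is the unique number that makes $\sum_kp^k_t=1$. By convexity, $\bar\pi_t\in\CC$.

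\begin{theorem}[Aggregation Theorem]\label{aggregation}
In every market, almost surely, $\ln X^{\bar\pi}_t\ge\ln X^k_t-2c^k_t$ for all $t$ and $k$.
\end{theorem}
\begin{proof}
See Appendix \ref{pagg}.
\end{proof}

This is a continuous-time form of the expert bound of \cite{CLW}. The loss $2c^k_t$ need not be small, and a constant loss of log-wealth can make the target unreachable. The next step removes this loss by changing what each candidate observes.

\subsection{The shadow algorithm}

A \emph{rule} $\phi$ is a strategy that is constant on each interval $(t_j,t_{j+1}]$ of a finite deterministic grid, with a value that is a Borel function of the observations up to $t_j$. Its failure set is
\[
F(\phi)=\Big\{\min_{t\le T}X^\phi_t\le\ep/2\ \text{ or }\ X^\phi_T\le y\Big\}.
\]
Put $p^*(\PP)=\inf_\phi\PP(F(\phi))$. We call $\phi$ \emph{near-optimal for} $\PP$ if $\s(\PP(F(\phi)))\ge\s(p^*(\PP))-1$. Such rules exist by Lemma \ref{rules} in Appendix \ref{prelim}.

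Given rules $\phi^1,\dots,\phi^K$, the \emph{shadow algorithm} proceeds as follows.
\begin{enumerate}
\item For each $k$, maintain the shadow returns
\begin{equation}\label{shadow}
\tilde R^k_t=R_t-\frac32\int_0^t\eta^k_u\Sigma_u\pi^k_u\,du,\qquad\text{with } \pi^k=\phi^k(\tilde R^k,Y)\text{ until retirement.}
\end{equation}
\item Hold the aggregate (\ref{agg}) of the $\pi^k$. The wealths $X^k$ are computed from the actual returns $R$.
\item Move to cash when wealth reaches $w$.
\end{enumerate}
Equation (\ref{shadow}) is solved explicitly, one grid interval at a time. The algorithm uses no likelihoods and does not need to know $\kappa$.

\begin{theorem}\label{algorithm}
Let $r_1=3\sqrt{(\ell/2)\ln(1+b/\ep)}$. For arbitrary rules, in every market $\PP$ with feedback constant $\kappa$, the shadow algorithm satisfies
\[
\s\big(\PP(\hat X_T<w)\big)\ge\max_k\s\big(\PP(F(\phi^k))\big)-\kappa r_1 .
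\]
If some $\phi^k$ is near-optimal for a market that is $\delta$-close to $\PP$, the right side is at least $S_\PP(z)-\kappa r_1-3\sqrt b-2\delta$.
\end{theorem}
\begin{proof}
See Appendix \ref{palg}.
\end{proof}

For fixed $z$ and $\ep$ we have $r_1=O(\sqrt{\ln K})$, which is the optimal order. The first bound does not require any candidate model to be correct. It applies, for instance, to rules trained on other sets of stocks.

\section{Large Scale Results}

\subsection{The frontier for exogenous coefficients}

Theorem \ref{algorithm} takes candidate rules as input. In an exogenous market whose drift can be forecast, suitable candidates are explicit. For each environment define the hindsight version of Roy's safety-first ratio \cite{Roy},
\[
\varrho(z)=\sup_{\pi:[0,T]\to\CC}\frac{\big(\int_0^T\pi_t'\mu_t\,dt-\ln z\big)_+}{\|\pi\|},
\qquad\text{and put}\qquad
\bar\varrho(z)=\s\big(\EE\,e^{-\varrho(z)^2/2}\big),
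\]
with $0/0=0$. Let $V^\circ_\PP(z)\le V_\PP(z)$ be the optimal variance of a \emph{clairvoyant} investor, who is told the entire environment at time $0$.

Let $m^1,\dots,m^J$ be drift forecasts that are predictable functionals of $Y$, and let $B\ge2$. Define $K=J\lceil B^2\rceil$ myopic Markowitz portfolios by
\begin{equation}\label{myopic}
\pi^{j,n}_t=\operatorname*{arg\,max}_{\pi\in\CC}\Big\{\pi'm^j_t-\frac{n}{2\ln z}\,\pi'\Sigma_t\pi\Big\},\qquad 1\le j\le J,\quad 1\le n\le\lceil B^2\rceil .
\end{equation}
They use the returns only through $\Sigma$, so no shadows are needed.

\begin{theorem}\label{frontier}
Let $\PP$ be exogenous.
\begin{enumerate}
\item[(a)] We have $\s(V^\circ_\PP(z)/z^2)\le\bar\varrho((1-2\ep)z)+4\sqrt b$.
\item[(b)] Suppose that in almost every environment some $j$ satisfies $\|m^j-\mu\|_*\le\delta$ and $\|m^j\|_*\le B$. Then the aggregate of (\ref{myopic}), stopped at $w$, satisfies
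\[
\s\big(\PP(\hat X_T<w)\big)\ge\bar\varrho(z)-6\sqrt\ell-2\delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{pfront}.
\end{proof}

The strategy in (b) does not depend on the law of the environment.

\subsection{Randomly selected stocks}

Suppose that stock $i$ has observed characteristics $Y^i_t\in[0,1]^q$, which may include macroeconomic variables. Let $\alpha_1,\alpha_2,\dots$ list the polynomials on $[0,1]^q$ with rational coefficients. Run the strategy of Theorem \ref{frontier}(b) with the forecasts $(\alpha_j(Y^i_{t-}))_{i\le d}$, with $J=B=d$ and $\ep=1/d$, and with $(1-2/d)z$ in place of $z$. It combines $d^3$ convex quadratic problems and stops at a level $w_d=z-O(1/d)$.

\begin{corollary}\label{large}
Fix $z$, $T$, $q$, $c>0$ and a continuous function $\alpha$ on $[0,1]^q$. Consider any sequence of exogenous markets with $d\to\infty$ stocks, $\mu^i_t=\alpha(Y^i_t)$ and $\Sigma_t\succeq cI_d$. The strategy just described, which does not depend on $\alpha$ or $c$, satisfies
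\[
\EE[(\hat X_T-w_d)^2]\le e^{o(d)}\,V^\circ_\PP(z).
\]
Suppose further that $\CC=\CC_L$ and $\Sigma^{ij}=\beta_i'\beta_j+\varsigma_i^2\mathbf 1_{\{i=j\}}$. Assume that the triples $(Y^i,\beta_i,\varsigma_i)$ are constant in time and i.i.d.\ from a fixed law of bounded support, with $\varsigma_i^2\ge c$. Put
\[
I(z)=-\ln\sup_a\ \EE\exp\Big(-\frac{T}{2\varsigma_1^2}\Big(|\alpha(Y^1)-a'\beta_1|-\frac{\ln z}{LT}\Big)_+^2\Big).
\]
If $I(z)>0$, then both $V_\PP(z)$ and $V_\PP^\circ(z)$ equal $e^{-dI(z)+o(d)}$.
\end{corollary}
\begin{proof}
See Appendix \ref{plarge}.
\end{proof}

The second part models the random selection of stocks in \cite{W}. A stock contributes to the rate only through the part of its factor-adjusted drift that exceeds $\ln z/(LT)$ in absolute value. In this model an untrained strategy has the optimal rate, so training on the same stocks or on other stocks cannot improve that rate.

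\section{Related Work}

The exploratory MV framework comes from \cite{WZ,W}. Huang, Jia and Zhou \cite{HJZ} prove a sublinear Sharpe ratio regret over repeated episodes in Black--Scholes markets, and Li, Wang and Zhou \cite{LWZ} study RL under a no-shorting constraint. De Franco, Nicolle and Pham \cite{DNP} solve a Bayesian MV problem for a given prior. Our guarantee is for one episode and holds separately in each candidate market. It covers much more general dynamics than the regret bound in \cite{HJZ}, but it measures variance on a coarser, logarithmic scale.

Cover's universal portfolio \cite{C} competes in long-run growth, where a constant factor of wealth is negligible. Lam \cite{Lam} obtains long-run universality for the MV criterion applied to one-period returns. Da, Nagel and Xiu \cite{DNX} find the best feasible one-period Sharpe ratio when many weak alphas must be learned. Exponentially small shortfall probabilities over long horizons are studied, for known models, in \cite{FS,PS}. We are not aware of an earlier bound like (\ref{mainbound}) against the optimal constrained dynamic strategy.

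Several tools in the proofs have earlier sources. Normalizing each market's loss by a function of its own optimum follows the competitive minimax idea of \cite{FM}. The relation between side information, entropy and logarithmic growth appears in \cite{BC}, and in terms of an information drift in \cite{AIS}. Subtracting such a drift is the coupling used in \cite{Leh} to prove Talagrand's transport inequality. The distortion in (\ref{shadow}) has the form familiar from robust portfolio choice \cite{Mae}. Theorem \ref{sharp}(a) rests on the classical threshold for detecting one shifted Gaussian coordinate \cite{IS}. The new step is to run each market's optimal rule on the distorted returns. This converts the loss of wealth caused by ignorance into an additive loss of index.

\section{Conclusions}

For exogenous coefficients, a leverage constraint and a fixed tolerance on the target, not knowing which of $K$ markets is true costs $\sqrt{2\ln K}+O(1)$ in the variance index in the worst case. When diversification makes the optimal index grow like $\sqrt d$, this cost is negligible for $e^{o(d)}$ candidates. The same conclusion holds under feedback with bounded $\kappa$. The results assume continuous frictionless trading and exogenous volatility. Their additive constants make them informative only when the optimal variance is very small, and they do not analyze the algorithm of \cite{W} itself. Discrete rebalancing, transaction costs and volatility that reacts to returns are left for future work.

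\appendix

\section{Changes of Drift and Approximation by Rules}\label{prelim}

For $r\ge0$ and $p\in[0,1]$ put
\[
G_r(p)=\exp\big(-\tfrac12(\s(p)-r)_+^2\big)=\inf_{q>1}\ p^{1-1/q}e^{(q-1)r^2/2}.
\]
When $0<r<\s(p)<\infty$, the infimum is attained at $q=\s(p)/r$. The second formula shows that $G_r$ is nondecreasing and concave. For probabilities, $p_1\le G_r(p)$ is equivalent to $\s(p_1)\ge\s(p)-r$. We also use
\begin{equation}\label{mult}
\s(Mp)\ge\s(p)-\sqrt{2\ln M},\qquad M\ge1 .
\end{equation}

Because $\|\mu(x)\|_*<\infty$ on every path, the law of any solution of (\ref{market}), given the environment, has the positive density
\[
\exp\Big(\int_0^T\mu_t(R)'\Sigma_t^{-1}dR_t-\tfrac12\|\mu(R)\|_*^2\Big)
\]
with respect to the law with zero drift \cite[Chapter 7]{LS}. Thus solutions are unique in law, and every market is equivalent to its driftless version.

\begin{lemma}\label{shift}
\begin{enumerate}
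\item[(i)] Let $\chi$ be predictable with $\int_0^T|\chi_t|^2dt\le r^2$, and let $d\QQ/d\PP$ be the stochastic exponential of $\int\chi'dW$. Then $\QQ(A)\le G_r(\PP(A))$ and $\PP(A)\le G_r(\QQ(A))$ for every event $A$.
\item[(ii)] If $\PP$ and $\bar\PP$ are $\delta$-close, then $\bar\PP(A)\le G_\delta(\PP(A))$ for every measurable set $A$ of observation paths.
\item[(iii)] Let $\PP$ have feedback constant $\kappa$. Let $\tilde R=R-\int_0^\cdot h_t\,dt$, where $h$ is predictable and $\|h\|_*\le r$. Then $\PP((\tilde R,Y)\in A)\le G_{\kappa r}(\PP((R,Y)\in A))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The density $D$ has mean one by Novikov's condition, and $\EE D^q\le e^{q(q-1)r^2/2}$ for $q>1$. H\"older's inequality gives the first bound. The second follows by symmetry, since $1/D$ is a stochastic exponential of the same type under $\QQ$.

(ii) Apply (i) with $\chi=\sigma^{-1}(\bar\mu(R)-\mu(R))$ and use uniqueness in law.

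(iii) Put $\chi=\sigma^{-1}(h+\mu(\tilde R)-\mu(R))$. By (\ref{feedback}), $\int|\chi|^2dt\le\kappa^2r^2$. Moreover,
\[
d\tilde R_t=\mu_t(\tilde R)\,dt+\sigma_t(dW_t-\chi_t\,dt).
\]
The measure $\QQ$ of (i) agrees with $\PP$ on $\mathcal F_0$. So $(\tilde R,Y)$ has under $\QQ$ the law that $(R,Y)$ has under $\PP$. Now apply (i).
\end{proof}

\begin{lemma}\label{rules}
In every market, $p^*(\PP)>0$ and $\s(p^*(\PP))\ge S_\PP(z)-2\sqrt b$.
\end{lemma}
\begin{proof}
Under the driftless law, wealth is a supermartingale, so every $F(\phi)$ has probability at least $1-1/y$. That law is absolutely continuous with respect to $\PP$. Hence $p^*(\PP)>0$.

The second claim is trivial if $V_\PP(z)=\infty$. Otherwise let $X$ be a wealth process with terminal mean $z$ and variance $V$. The wealth $X^\ep=\ep+(1-\ep)X$ stays above $\ep$. By Chebyshev's inequality, $X^\ep_T\ge y+\ep$ except with probability at most $V/(\ep z)^2$.

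Let $\pi$ be the strategy that generates $X^\ep$. On the grid of mesh $T/n$, let $\phi_n$ be the average of $\pi$ over the preceding interval, and $0$ on the first interval. These are rules, up to null sets, and $\phi_n\to\pi$ in $L^1(dt)$ on each path. Since $\CC$ is bounded, dominated convergence gives $\|\phi_n-\pi\|\to0$ almost surely. Together with $\|\mu(R)\|_*<\infty$, this implies that $X^{\phi_n}\to X^\ep$ uniformly in probability.

Therefore $p^*(\PP)\le V_\PP(z)/(\ep z)^2$, and (\ref{mult}) finishes the proof.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}\label{pmain}

If no strategy did well in all the markets, duality would give a measure $\QQ=\sum_k\QQ_k$ under which no strategy has high expected log-wealth. Each piece $\QQ_k$ differs from $\QQ$ by a drift whose norm is typically at most about $\sqrt{2\ln K}$. Once this drift is removed, the rules for the individual markets must fail fairly often under their pieces. Lemma \ref{shift} limits how often that can happen.

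\medskip
\begin{proof}
Choose $\phi^k$ near-optimal for $\PP_k$, and put
\[
r_0=\sqrt{2\ln K},\qquad r=r_0+4\sqrt b,\qquad a_k=G_{\kappa r}\big(\PP_k(F(\phi^k))\big)>0,\qquad \bar y=ye^{-\ep}>1 .
\]
We work on the space of observation paths. Let $\PP^0$ be the average of the $K$ driftless laws. Under $\PP^0$, the process $R$ is a continuous local martingale with $d\langle R\rangle_t=\Sigma_t\,dt$, and every $\PP_k\ll\PP^0$. We use the usual augmentation of the observation filtration. For predictable processes we choose versions that are predictable for the raw filtration, so that they are defined on every path.

\smallskip
\emph{Step 1: duality.} Let $\mathcal T$ be the set of strategies for which $\int_0^T\pi'dR$ and $\|\pi\|$ are $\PP^0$-essentially bounded. This set is convex, and $\pi\mapsto\ln X^\pi_T$ is concave on it. Define
\[
M=\inf_{\pi\in\mathcal T}\ \max_k\ \frac{\EE_k[\ln^+(\bar y/X^\pi_T)]}{a_k}.
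\]
We will show that $M\le2b^2/\ep$. We may assume $M>0$.

The maximum over $k$ equals the maximum of $\sum_k\EE_k[\xi_k\ln(\bar y/X_T^\pi)]$ over
\[
\mathcal D=\Big\{(\xi_k)\in\prod_kL^\infty(\PP_k):\ \xi_k\ge0,\ \sum_ka_k\|\xi_k\|_\infty\le1\Big\}.
\]
The set $\mathcal D$ is convex and weak$^*$ compact. The objective is convex in $\pi$, and it is affine and continuous in $\xi$. Under these conditions the minimax theorem \cite{Fan} allows the infimum and maximum to be exchanged. So some $\xi\in\mathcal D$ satisfies
\[
\sum_k\EE_k[\xi_k\ln(\bar y/X^\pi_T)]\ge M\qquad\text{for all }\pi\in\mathcal T .
\]
Put $N=\sum_k\EE_k\xi_k$. Taking $\pi=0$ gives
\begin{equation}\label{MN}
0<M\le N\ln\bar y\le Nb .
\end{equation}
Define measures $d\QQ_k=N^{-1}\xi_k\,d\PP_k$. Their sum $\QQ$ is a probability measure, and
\begin{equation}\label{poor}
\EE_\QQ[\ln X^\pi_T]\le\ln\bar y\qquad\text{for all }\pi\in\mathcal T .
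\end{equation}
Indices with $\QQ_k=0$ are ignored below.

\smallskip
\emph{Step 2: growth under $\QQ$.} We use Girsanov's theorem for an absolutely continuous change of measure \cite[Theorem III.3.11]{JS}. It states that if the density process is $D$, a continuous local martingale $Z$ acquires the drift $d\langle D,Z\rangle/D_-$.

Since $\QQ\ll\PP^0$, the process $R$ has under $\QQ$ a predictable drift rate $\nu_t$. Put
\[
\gamma_t=\max_{\pi\in\CC}\big\{\pi'\nu_t-\tfrac12\pi'\Sigma_t\pi\big\}\ge0 .
\]
The maximizer is a strategy. Stop it when $|\int\pi'dR|$ or its quadratic variation reaches $n$. The stopped strategy belongs to $\mathcal T$, and its expected log-wealth is the expected integral of $\gamma$ up to the stopping time. By (\ref{poor}) and monotone convergence,
\begin{equation}\label{growth}
\EE_\QQ\int_0^T\gamma_t\,dt\le\ln\bar y .
\end{equation}

\smallskip
\emph{Step 3: the drift carried by the label $k$.} Let $q^k$ be the density process of $\QQ_k$ with respect to $\QQ$. It is a $\QQ$-martingale with values in $[0,1]$. Its mean $m_k$ is the mass of $\QQ_k$, so $\sum_km_k=1$.

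Project the continuous martingale part $q^{k,c}$ on the martingale part of $R$. This gives a predictable $\psi^k$, taken to be zero where $q^k_-=0$, with
\[
d\langle q^k,R\rangle_t=q^k_{t-}\Sigma_t\psi^k_t\,dt,\qquad d\langle q^{k,c}\rangle_t\ge(q^k_{t-})^2\,dA^k_t,\qquad A^k_t:=\int_0^t(\psi^k_u)'\Sigma_u\psi^k_u\,du .
\]
Under $\QQ_k/m_k$, the drift rate of $R$ is $\nu+\Sigma\psi^k$. Let $\tau_k=\inf\{t:A^k_t\ge r^2\}$, with $\inf\emptyset=\infty$.

For $\theta\in(0,1)$, the process $(q^k)^\theta\exp(\theta(1-\theta)A^k/2)$, stopped at $\tau_k$, is a $\QQ$-supermartingale. To see this, apply It\^o's formula up to the first time that $q^k\le1/n$. The continuous finite variation term is nonpositive by the bound on $\langle q^{k,c}\rangle$. The jump terms are nonpositive by concavity. Then let $n\to\infty$, using boundedness and the absorption of $q^k$ at zero.

Since $q^k\le(q^k)^\theta$ and $\EE_\QQ(q^k_0)^\theta\le m_k^\theta$, it follows that
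\[
\QQ_k(\tau_k\le T)=\EE_\QQ[q^k_{\tau_k};\tau_k\le T]\le m_k^\theta\,e^{-\theta(1-\theta)r^2/2}.
\]
Now use $\sum_km_k^\theta\le K^{1-\theta}$ and choose $1-\theta=(r^2-r_0^2)/(2r^2)$. We obtain
\begin{equation}\label{tail}
\sum_k\QQ_k(\tau_k\le T)\le\exp\Big(-\frac{(r^2-r_0^2)^2}{8r^2}\Big)\le e^{-(r-r_0)^2/8}=e^{-2b}\le\frac{\ep}{2b}.
\end{equation}

\smallskip
\emph{Step 4: removing this drift.} Put
\[
h^k_t=\Sigma_t\psi^k_t\mathbf 1_{\{A^k_t<r^2\}},\qquad \tilde R^k=R-\int_0^\cdot h^k_t\,dt,\qquad F_k=\{(\tilde R^k,Y)\in F(\phi^k)\}.
\]
We have $\|h^k\|_*\le r$ on every path. Lemma \ref{shift}(iii), applied in the market $\PP_k$, gives $\PP_k(F_k)\le a_k$. Since $\xi\in\mathcal D$,
\begin{equation}\label{rare}
\sum_k\QQ_k(F_k)\le1/N .
\end{equation}

Let $\tilde X^k$ be the wealth of the rule $\phi^k$ along the path $(\tilde R^k,Y)$. Let $\zeta_k$ be the minimum of $T$, $\tau_k$ and the exit time of $\tilde X^k$ from $(\ep/2,y)$. Under $\QQ_k/m_k$, the drift rate of $\tilde R^k$ up to $\zeta_k$ is $\nu$. So, up to $\zeta_k$, the process $\ln\tilde X^k$ is bounded and has drift rate at most $\gamma$. Localization and (\ref{growth}) give
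\[
\sum_k\int\ln\tilde X^k_{\zeta_k}\,d\QQ_k\ \le\ \sum_k\int\Big(\int_0^T\gamma_t\,dt\Big)d\QQ_k\ \le\ \ln y-\ep .
\]
Outside $F_k\cup\{\tau_k\le T\}$ we have $\ln\tilde X^k_{\zeta_k}=\ln y$. Everywhere, $\ln\tilde X^k_{\zeta_k}\ge\ln(\ep/2)\ge\ln y-b$. Therefore
\[
\sum_k\QQ_k\big(F_k\cup\{\tau_k\le T\}\big)\ge\ep/b .
\]
With (\ref{tail}) and (\ref{rare}), this gives $N\le2b/\ep$. By (\ref{MN}), $M\le2b^2/\ep$.

\smallskip
\emph{Step 5: conclusion.} Choose $\pi\in\mathcal T$ with $\EE_k[\ln^+(\bar y/X^\pi_T)]\le3b^2a_k/\ep$ for all $k$, and stop it at $w$. Since $\ln(\bar y/w)\ge\ep$, Markov's inequality gives
\[
\PP_k(\hat X_T<w)\le\PP_k(X^\pi_T<w)\le3b^2\ep^{-2}a_k\le e^{4b}a_k .
\]
By (\ref{mult}) and the choice of $\phi^k$,
\[
\s(\PP_k(\hat X_T<w))\ge\s(p^*(\PP_k))-1-\kappa r-\sqrt{8b}.
\]
If $\PP$ is $\delta$-close to $\PP_k$, Lemma \ref{shift}(ii) lets us replace $\PP_k$ by $\PP$ on both sides, at a total cost of $2\delta$. Lemma \ref{rules} and the inequality $1+\sqrt{8b}+2\sqrt b\le6\sqrt b$ now give (\ref{mainbound}).
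\end{proof}

\subsection{Proof of Theorem \ref{sharp}}\label{psharp}

\begin{proof}
Let $Z$ denote a standard normal variable. In (a) and (b), take $T=1$ and $\sigma=I_d$. Let $\PP^0$ be the driftless law, and let $\Lambda$ be the density of the average of the markets with respect to $\PP^0$. Every strategy has $\PP^0(X_1<w)\ge1-1/w$. So, for every $u>0$,
\begin{equation}\label{avg}
\max_k\PP_k(X_1<w)\ge u\big(1-1/w-\PP^0(\Lambda<u)\big).
\end{equation}

(a) Let $d=K$ and $a=\sqrt{2\ln K}$. In market $k$, stock $k$ has drift $a$ and the others have drift zero. Holding the fraction $L$ in stock $k$ gives $\ln X_1=La-L^2/2+LZ$. The Gaussian tail bound and (\ref{dilute}), with $z_1=2z$, give $S_{\PP_k}(z)\ge a-c$.

On the other hand,
\[
\Lambda\ge\frac1K\sum_ie^{aR^i_1-a^2/2}\mathbf 1_{\{R^i_1\le a\}} .
\]
Under $\PP^0$ the right side has mean $1/2$ and variance at most $K^{-1}e^{a^2}\PP(Z\le-a)\le1/a$. Hence $\PP^0(\Lambda<1/4)\to0$. Apply (\ref{avg}) with $u=1/4$.

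(b) Let $\mu$ range over $\{-1,1\}^d$. The portfolio $L\mu/d$ gives $\ln X_1=L-L^2/(2d)+LZ/\sqrt d$. Apply (\ref{dilute}) with $z_1=z^{3/2}$ to obtain $S_\PP(z)\ge(0.85-o(1))\sqrt d$.

Here $\ln\Lambda=\sum_i(\ln\cosh R^i_1-1/2)$. Since $\ln\cosh x\ge x^2/2-x^4/12$, each term has $\PP^0$-mean at least $-1/4$. Apply the law of large numbers and (\ref{avg}) with $u=e^{-0.26d}$. The claim follows because $\sqrt{0.52}<0.75$.

(c) Let $d=T=2$ and $\varsigma=1/(\kappa-1)$. The two markets are
\[
R^1=W^1,\qquad dR^2_t=\mathbf 1_{\{t>1\}}(\pm R^1_1)_+\,dt+\varsigma\,dW^2_t .
\]
They satisfy (\ref{feedback}) by the Cauchy--Schwarz inequality. Put $z_0=1/\EE e^{-Z_+}$, which exceeds $1.31$.

The payoff $z_0\exp(-(\pm R^1_1)_+)$ can be replicated at time $1$ from unit wealth by trading the first stock. Its logarithm is $1$-Lipschitz in $R^1_1$, and Gaussian convolution preserves this property. So the replicating fraction lies in $[-1,1]$. After time $1$, hold only the second stock. Then $X_2=z_0e^{\varsigma Z-\varsigma^2/2}$, and (\ref{dilute}) with $z_1=1.3$ gives $S_\PP(z)\ge\kappa/c$.

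Now take any strategy. The markets agree up to time $1$, and $\EE X_1\le1$. So one of the events $A=\{\pm R^1_1\le0\}$, each of probability $1/2$, has $\EE[X_1;A]\le1/2$. In the market with the same sign, the drift vanishes on $A$. There $\EE[X_2;A]\le1/2$, and hence $\PP(X_2<w)\ge(1-1/w)/2$.
\end{proof}

\subsection{Proof of Theorem \ref{aggregation}}\label{pagg}

\begin{proof}
Let $\varphi(p)=p(\ln p+\ell-1)+e^{-\ell}$. Then $\varphi\ge0$, $\varphi(0)=e^{-\ell}$ and $\varphi(1)\le\ell$. Define
\[
\Psi(U,\eta)=\max\Big\{\sum_k\Big(p_kU_k-\frac{\varphi(p_k)}{\eta_k}\Big):\ p_k\ge0,\ \sum_kp_k=1\Big\}.
\]
The maximizer is $p_k=\exp(\eta_k(U_k-\lambda)-\ell)$, where $\lambda$ is smooth in $(U,\eta)$ by the implicit function theorem. Writing $a_k=\eta_kp_k$, differentiation gives
\[
\partial_{U_k}\Psi=p_k,\qquad\partial_{\eta_k}\Psi\ge0,\qquad \nabla_U^2\Psi=\operatorname{diag}(a)-\frac{aa'}{\sum_ka_k}\preceq\operatorname{diag}(a).
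\]

Put $U^k_t=\ln X^k_t-c^k_t$ and $\Psi_t=\Psi(U_t,\eta_t)$. By (\ref{cushion}), $dc^k=\frac12\eta^kdv^k$, and $\eta^k$ is nonincreasing. It\^o's formula yields
\[
d\Psi_t\le\sum_kp^k_t\big(dU^k_t+\tfrac12\eta^k_t\,dv^k_t\big)=\sum_kp^k_t\,d\ln X^k_t\le d\ln X^{\bar\pi}_t .
\]
The last step uses the convexity of $\pi\mapsto\pi'\Sigma_t\pi$.

Initially $\Psi_0\le-\ep$. Evaluating the maximand at the $k$th vertex of the simplex gives
\[
\Psi_t\ge U^k_t-\frac{\ell}{\eta^k_t}-Ke^{-\ell}\,\frac{\ep+b}{\ell}\ge\ln X^k_t-2c^k_t-\ep ,
\]
because $Ke^{-\ell}=\ep/(2z)$ and $\ep+b\le\ell$. The claim follows from $\ln X^{\bar\pi}_t\ge\Psi_t-\Psi_0$.
\end{proof}

\subsection{Proof of Theorem \ref{algorithm}}\label{palg}

\begin{proof}
Fix $k$. Let $\tilde X^k$ be the wealth of $\phi^k$ along $(\tilde R^k,Y)$, with the rule run on all of $[0,T]$. Up to retirement,
\[
\ln\tilde X^k_t=\ln X^k_t-\tfrac32\int_0^t\eta^k\,dv^k=\ln X^k_t-3(c^k_t-\ep).
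\]
Theorem \ref{aggregation} therefore gives, up to retirement,
\[
X^{\bar\pi}_t\ge e^{-2\ep}\,e^{c^k_t-\ep}\,\tilde X^k_t .
\]

Suppose that $(\tilde R^k,Y)\notin F(\phi^k)$. If $k$ is never retired, then $X^{\bar\pi}_T\ge e^{-2\ep}y\ge w$. If $k$ is retired at time $t$, then $X^{\bar\pi}_t\ge e^{-2\ep}e^b\ep/2=e^{-2\ep}z\ge w$. In both cases $\hat X_T=w$.

The drift $h=\frac32\eta^k\Sigma\pi^k$ subtracted in (\ref{shadow}) satisfies
\[
\|h\|_*^2=\frac94\int_0^T(\eta^k)^2\,dv^k=\frac92\,\ell\,\ln\frac{c^k_T}{\ep}\le r_1^2 .
\]
Lemma \ref{shift}(iii) now gives the first assertion. The second follows from two applications of Lemma \ref{shift}(ii), near-optimality and Lemma \ref{rules}.
\end{proof}

\subsection{Proof of Theorem \ref{frontier}}\label{pfront}

We first prove a deterministic duality. Fix an environment and put $g=\ln z$. For $p>0$, let $\pi^p_t$ maximize $\pi'\mu_t-\frac p2\pi'\Sigma_t\pi$ over $\CC$, and put $\nu^p=\mu-p\Sigma\pi^p$. The first-order condition gives
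\[
\Gamma(p):=\int_0^T\max_{\pi\in\CC}\pi'\nu^p_t\,dt=\int_0^T(\pi^p_t)'\mu_t\,dt-p\|\pi^p\|^2 .
\]
The function $\Gamma$ is continuous, is at most $\|\mu\|_*^2/(4p)$, and tends to $\Gamma(0):=\int\max_{\CC}\pi'\mu_t\,dt$ as $p\to0$. We claim that
\begin{equation}\label{dual}
\varrho(z)=\min\Big\{\|\mu-\nu\|_*:\ \int_0^T\max_{\pi\in\CC}\pi'\nu_t\,dt\le g\Big\}.
\end{equation}
For feasible $\nu$ and any $\pi$, we have $\int\pi'\mu\,dt-g\le\|\pi\|\,\|\mu-\nu\|_*$. So $\varrho(z)\le\|\mu-\nu\|_*$. If $\Gamma(0)\le g$, equality holds with $\nu=\mu$. Otherwise choose $p$ with $\Gamma(p)=g$. Then the ratio defining $\varrho$, evaluated at $\pi^p$, equals $p\|\pi^p\|=\|\mu-\nu^p\|_*$. This proves (\ref{dual}).

\medskip
\begin{proof}
(a) Take a clairvoyant strategy with mean $z$, and let $A=\{X_T\le(1-\ep)z\}$. Write $\varrho=\varrho((1-2\ep)z)$. Condition on the environment, and change the drift to the minimizer $\nu$ in (\ref{dual}) for the level $(1-2\ep)z$. Under the new law $\QQ$, the process
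\[
X_t\exp\Big(-\int_0^t\max_{\pi\in\CC}\pi'\nu_u\,du\Big)
\]
is a supermartingale. Hence $\EE_\QQ X_T\le(1-2\ep)z$, and $\QQ(A)\ge\ep$ by Markov's inequality.

Let $P_A$ be the conditional $\PP$-probability of $A$. Lemma \ref{shift}(i) gives $\s(P_A)\le\varrho+\sqrt{2b}$, that is, $e^{-\varrho^2/2}\le G_{\sqrt{2b}}(P_A)$. Take expectations and use the concavity of $G$ to obtain
\[
\s(\PP(A))\le\bar\varrho((1-2\ep)z)+\sqrt{2b}.
\]
Finally, $\operatorname{Var}[X_T]\ge\ep^2z^2\PP(A)$, and (\ref{mult}) gives (a).

(b) Condition on the environment and fix a forecast $m=m^j$ that satisfies both bounds. Let $S$ be the ratio $\varrho(z)$ computed with $m$ in place of $\mu$. Then $S\ge\varrho(z)-\delta$. We show that the conditional failure probability has index at least $S-\delta-6\sqrt\ell$. We may assume $S\ge6\sqrt\ell$. Put
\[
H(p)=\max_{\pi:[0,T]\to\CC}\Big\{p\Big(\int_0^T\pi_t'm_t\,dt-g\Big)-\frac{p^2}{2}\|\pi\|^2\Big\}\le\frac{B^2}{2}-pg .
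\]
The proof of (\ref{dual}), applied to $m$, gives $p_0>0$ with $H(p_0)=S^2/2$. For $p\ge p_0$, scaling the maximizer by $p_0/p$ shows that $H(p)\ge H(p_0)-(p-p_0)g$. Take $n=\lceil p_0g+2S\sqrt\ell\,\rceil$ and $p=n/g$. Then
\[
2H(p)\ge S^2-4S\sqrt\ell-2\ge(S-3\sqrt\ell)^2>0 .
\]
In particular $n\le B^2/2$. So the maximizer for $H(p)$ is one of the candidates, $\pi=\pi^{j,n}$.

Put $v=\|\pi\|^2>0$ and $u=(\int\pi'm\,dt-g)/\sqrt v\le S$. Since $H(p)=p\sqrt v\,u-p^2v/2$, we have $u\ge S-3\sqrt\ell$ and $p\sqrt v\le2S$. Hence
\[
\sqrt v\le\frac{2Sg}{n}\le\frac{g}{\sqrt\ell}\le\sqrt\ell .
\]
The cushion of $\pi$ is at most $\ep+\sqrt{\ell v}\le\ep+g<\ep+b$, so $\pi$ is never retired.

Given the environment, $Z=v^{-1/2}\int\pi'\sigma\,dW$ is standard normal. Theorem \ref{aggregation} gives
\begin{align*}
\ln X^{\bar\pi}_T&\ge g+\sqrt v\,\big(u-\delta-\tfrac12\sqrt v+Z\big)-2\ep-2\sqrt{\ell v}\\
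&\ge\ln w+\sqrt v\,\big(S-\delta-6\sqrt\ell+Z\big).
\end{align*}
By the Gaussian tail bound, the conditional failure probability is at most $G_{2\delta+6\sqrt\ell}(e^{-\varrho(z)^2/2})$. Take expectations and use the concavity of $G$.
\end{proof}

\subsection{Proof of Corollary \ref{large}}\label{plarge}

\begin{proof}
By the Weierstrass theorem, $\min_{j\le d}\sup|\alpha_j-\alpha|\to0$. Since $\Sigma_t\succeq cI_d$, the best forecast has $\|m^j-\mu\|_*=o(\sqrt d)$ and $\|m^j\|_*=O(\sqrt d)$, uniformly in the environment. Also $\ell=O(\ln d)$ and $\varrho\le\|\mu\|_*=O(\sqrt d)$. With $z_d=(1-2/d)z$, Theorem \ref{frontier} gives
\begin{equation}\label{twosided}
\PP(\hat X_T<w_d)\le e^{o(d)}\,\EE e^{-\varrho(z_d)^2/2}\le e^{o(d)}\,V^\circ_\PP(z).
\end{equation}
The first claim follows from (\ref{mv}).

In the i.i.d.\ model the coefficients are constant in time. By Jensen's inequality, a constant $\nu$ is then optimal in (\ref{dual}). For $h\in\mathbb R^d$,
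\[
h'\Sigma^{-1}h=\min_a\Big\{|a|^2+\sum_i\varsigma_i^{-2}(h_i-a'\beta_i)^2\Big\}.
\]
Minimizing over $\max_i|\nu^i|\le\ln z/(LT)$ gives
\[
\varrho(z)^2=T\min_a\Big\{|a|^2+\sum_{i=1}^d\varsigma_i^{-2}\Big(|\alpha(Y^i)-a'\beta_i|-\frac{\ln z}{LT}\Big)_+^2\Big\}.
\]
Inserting a fixed $a$, using independence and then optimizing over $a$, we obtain
\[
\liminf_{d\to\infty}d^{-1}\ln\EE e^{-\varrho(z)^2/2}\ge-I(z).
\]

For the reverse inequality, comparison with $a=0$ shows that the minimizer has $|a|=O(\sqrt d)$. Rounding it to a grid of mesh $d^{-2}$ changes the objective by $o(1)$. There are polynomially many relevant grid points, and each contributes at most $e^{-dI(z)}$ in expectation. Thus $\EE e^{-\varrho(z)^2/2}=e^{-dI(z)+o(d)}$.

The integrand in the definition of $I$ is Lipschitz in $\ln z$, uniformly in $a$, and the supremum is bounded away from zero. So $I$ is continuous. As $\varrho$ is monotone in $z$, the same asymptotics hold at $z_d$. Then (\ref{twosided}) gives $V^\circ_\PP(z)\ge e^{-dI(z)-o(d)}$.

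Finally, take $z_2>z$ with $I(z_2)>0$. Apply the first inequality of (\ref{twosided}) at $z_2$, and then (\ref{dilute}) with a level $z_1\in(z,z_2)$. This gives $V_\PP(z)\le e^{-dI(z_2)+o(d)}$. Let $z_2\downarrow z$.
\end{proof}

\end{document}
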